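# Optimal guarantees for minimum submodular cost non-submodular cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum Submodular Cost Non-submodular Cover problem (MIN-SCNSC) asks for a cheapest set on which a monotone potential function $f$ attains its maximum. For integer-valued $f$, Shi, Yang and Wang (J Comb Optim 45:8, 2023) obtained the ratio $\Lambda H(N)$. Here $N=f(V)$, $\Lambda=\frac{1}{\xi(1-\alpha)}$, $\xi$ is the DR ratio of $f$ and $\alpha<1$ is the total curvature of the cost. We show that, on $n$ elements, $O(n^{q+2})$ value queries give the ratio $r$ whenever $q(r-1)e^{r/\Lambda}\ge N$. With $q=1$ this is already a strict improvement for every $N\ge2$, and it also allows $\alpha=1$. We then prove an unconditional lower bound which matches the exponent up to a constant factor for every fixed $\xi<1$. In particular, the ratio $\Lambda(\ln N-\ln\ln N-C)$ is attainable in polynomial time for every constant $C$, and $C$ cannot be replaced by a function tending to infinity. Both results extend to fraction-valued potential functions, for which they match in the submodular case as well.

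**Keywords** Greedy algorithm · Performance ratio · Non-submodular cover · Query complexity

## 1 Introduction

Let $V$ be a set of $n$ elements, equipped with a normalized monotone *potential* function $f:2^V\to\mathbb R_+$ and a normalized monotone submodular *cost* function $c:2^V\to\mathbb R_+$. Call $A\subseteq V$ a *cover* if $f(A)=f(V)$, and write $\Omega_f$ for the family of covers. MIN-SCNSC is the problem

$$
\begin{aligned} &\min\ c(A)\\ &\ \text{s.t. } A\in\Omega_f . \end{aligned}
$$

For a linear cost and an integer-valued submodular potential, Wolsey (1982) proved that the greedy algorithm has ratio $H(\delta)$, where $\delta=\max_x f(\{x\})$ and $H$ is the harmonic function. Wan et al. (2010) allowed submodular costs at the price of a curvature factor, and Crawford et al. (2019) extended their analysis to approximate oracles. Iyer and Bilmes (2013) gave bounds depending on $n$ for submodular potentials, tight up to logarithmic factors.

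Non-submodular potentials were studied through the DR ratio $\xi$ by Shi et al. (2021). For a submodular cost of total curvature $\alpha<1$, Theorem 1 of Shi et al. (2023) gives the greedy ratios

$$
\Lambda H(f(V))\qquad\text{and}\qquad \Lambda\Big(1+\ln\frac{f(V)}{f(V)-f(A_{g-1})}\Big),\qquad \Lambda=\frac1{\xi(1-\alpha)},
$$

for integer-valued and fraction-valued $f$ respectively. Here $A_{g-1}$ is the last greedy set that is not a cover. We know of no better guarantee in terms of $f(V)$, $\xi$ and $\alpha$, and of no matching lower bound.

More is known for Set Cover with $N$ points. The greedy ratio is $\ln N-\ln\ln N+\Theta(1)$ for unit costs (Slavík 1997), but exactly $H(N)$ for general weights (Chvátal 1979). Cygan et al. (2009) traded time for ratio in the weighted problem by a method that uses the explicit set of points. Chlamtáč et al. (2012) obtained the ratio $H(N/q)$ by guessing $q$ optimal sets of large coverage, and theirs is the closest algorithm to ours. We also use partial enumeration, a standard device (see Sviridenko 2004). However, we guess the optimal elements of largest *marginal cost* and exploit the fact that they are paid for only once.

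This paper contains the following results. The number $N$ is $f(V)$ for integer-valued $f$, and a rescaling of $f(V)$ for fraction-valued $f$.

- Running the greedy algorithm from all seeds of size at most $q$ gives the ratio $r$ whenever $q(r-1)e^{\xi(1-\alpha)r}\ge N$ (Theorem 1). Thus $\ln N$ is replaced by about $\ln\frac N{q\Lambda}-\ln\ln\frac N{q\Lambda}$, and the hypothesis $\alpha\neq1$ is removed.
- For integer-valued $f$, a single greedy run with a different selection rule has ratio $\Lambda(\ln N-\ln\ln N+4.5)$ (Theorem 2).
- The trade-off in Theorem 1 is optimal, up to a constant factor in $q$, among all randomized algorithms (Theorem 3). This holds for fraction-valued potentials with any fixed $\xi\le1$, and for integer-valued potentials with any fixed $\xi<1$.

Optimality refers throughout to guarantees that do not depend on $n$.

Section 2 describes two settings in which the improvement is large. Section 3 fixes the parameters and proves two lemmas. Section 4 presents the algorithms, Sect. 5 proves the lower bounds, and Sect. 6 lists the remaining questions.

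## 2 Motivation

The factor $\Lambda$ is large when costs are shared or when elements complement each other.

### 2.1 Shared costs (Iyer and Bilmes 2013)

Suppose that each element needs a set of resources, and that $c(A)$ is the price of all resources needed by $A$. An example is the vocabulary size of a speech corpus. If some element of positive cost has no resource of its own, then $\alpha=1$ and the bound $\Lambda H(f(V))$ is infinite. For integer-valued $f$, Theorem 1 still gives $1+f(V)/q$.

### 2.2 Complementary observations

Suppose that target $j$ can be observed by the sensors in $V_j\subseteq V$, and let $f(A)=\sum_j\phi_j(|A\cap V_j|)$. Assume that $\phi_j(0)=0$, and that $\phi_j$ has increments in $\{1,\dots,10\}$ until the demand of target $j$ is met, after which it is constant. Then $f$ need not be submodular, but $\xi\ge0.1$. For $\alpha=0.9$ and $f(V)=10^4$, the earlier guarantee is about $979$. Theorem 1 with $q=1$ gives less than $340$.

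## 3 Preliminaries

We write $S+x$ for $S\cup\{x\}$, $c(x)$ for $c(\{x\})$, and $\Delta_xf(S)=f(S+x)-f(S)$. Both $f$ and $c$ are accessed through value queries. We assume $f(V)>0$, and $A^*$ denotes an optimal cover.

**Definition 1** (total curvature, Conforti and Cornuéjols (1984)) The total curvature of $c$ is the least $\alpha\in[0,1]$ such that $\Delta_xc(V\setminus\{x\})\ge(1-\alpha)c(x)$ for all $x\in V$.

**Definition 2** (DR ratio, Shi et al. (2021)) The DR ratio of $f$ is the greatest $\xi\in[0,1]$ such that $\Delta_xf(S)\ge\xi\Delta_xf(T)$ whenever $S\subseteq T\subseteq V\setminus\{x\}$.

We assume $\xi>0$ and put $\sigma=\xi(1-\alpha)$, so that $\Lambda=1/\sigma$ when $\alpha<1$.

**Definition 3** (range) Let $l(A)=f(V)-f(A)$ be the *residual* of $A$, and let $\eta$ be the least positive residual. Put $\mu=1$ in the integer-valued case, and $\mu=\xi\eta$ in the fraction-valued (that is, arbitrary real-valued) case. The *range* of $f$ is $N=f(V)/\mu$.

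**Remark 1** Our upper bounds remain valid if $\xi$ is only a lower bound on the DR ratio and $\alpha$ only an upper bound on the curvature. Classes of instances with given parameters are understood in this sense.

**Lemma 3.1** *Every $Q\subseteq A^*$ satisfies*

$$
(1-\alpha)\sum_{y\in A^*\setminus Q}\Delta_yc(Q)\le c(A^*)-c(Q).\tag{1}
$$

*If $1\le q\le|A^*|$, then some $Q\subseteq A^*$ with $|Q|=q$ also satisfies*

$$
\Delta_yc(Q)\le c(Q)/q\qquad\text{for all } y\in A^*\setminus Q.\tag{2}
$$

**Proof** Add the elements of $A^*\setminus Q$ to $Q$ one at a time. By submodularity, adding $y$ increases the cost by at least $\Delta_yc(V\setminus\{y\})\ge(1-\alpha)c(y)\ge(1-\alpha)\Delta_yc(Q)$. This gives (1).

For (2), let $Q_0=\emptyset$ and $Q_i=Q_{i-1}+y_i$, where $y_i\in A^*\setminus Q_{i-1}$ has the largest marginal cost on $Q_{i-1}$. Take $Q=Q_q$. For $y\in A^*\setminus Q$ and $1\le i\le q$,

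$$
\Delta_yc(Q)\le\Delta_yc(Q_{i-1})\le\Delta_{y_i}c(Q_{i-1}).
$$

Summing over $i$ gives $q\Delta_yc(Q)\le c(Q)$. □

**Lemma 3.2** *If $A$ is not a cover, then there is a nonempty set $Y\subseteq A^*\setminus A$ such that*

$$
\Delta_yf(A)\ge\mu\ \text{ for all }y\in Y,\qquad\text{and}\qquad\sum_{y\in Y}\Delta_yf(A)\ge\xi\, l(A).
$$

**Proof** Choose an inclusion-minimal $Y\subseteq A^*\setminus A$ for which $A\cup Y$ is a cover. For $y\in Y$, the marginal gain of $y$ on $(A\cup Y)\setminus\{y\}$ is a positive residual, so it is at least $\eta$. Hence $\Delta_yf(A)\ge\xi\eta>0$. If $f$ is integer-valued, this implies $\Delta_yf(A)\ge1$.

Now add the elements of $Y$ to $A$ one at a time. The gains sum to $l(A)$, and the gain of $y$ is at most $\Delta_yf(A)/\xi$. □

## 4 Minimum submodular cost non-submodular cover problem

Algorithm 1 tries every small seed $Q$ and completes it greedily, measuring costs relative to $Q$. It needs no knowledge of $\xi$, $\alpha$ or $\eta$.

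---

**Algorithm 1** Seeded greedy algorithm for MIN-SCNSC

**Input:** Value oracles for $f$ and $c$, and an integer $q\ge1$.
**Output:** A cover.

1. **for** each $Q\subseteq V$ with $|Q|\le q$ **do**
2. &emsp; $A\leftarrow Q$.
3. &emsp; **while** $f(A)<f(V)$ **do** add to $A$ an element $x$ minimizing $\Delta_xc(Q)/\Delta_xf(A)$ among those with $\Delta_xf(A)>0$.
4. &emsp; Record $A$.
5. **return** the cheapest recorded set.

---

By Lemma 3.2, line 3 always finds an element, so every recorded set is a cover. There are $O(n^q)$ seeds, and each needs $O(n^2)$ queries and arithmetic operations.

**Theorem 1** *Let $f$ be an integer-valued or fraction-valued potential function with DR ratio $\xi>0$ and range $N$, and let $c$ have total curvature $\alpha\in[0,1]$. If $r>1$ satisfies*

$$
q\,(r-1)\,e^{\xi(1-\alpha)r}\ \ge\ N,\tag{3}
$$

*then Algorithm 1 returns a cover of cost at most $r\,c(A^*)$, using $O(n^{q+2})$ queries.*

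**Proof** Rescale $f$ so that $\mu=1$ and $f(V)=N$. If $|A^*|\le q$, then $A^*$ itself is recorded. Otherwise, consider the run from a seed $Q$ satisfying (1) and (2). Let $x_1,\dots,x_g$ be the elements added, and put

$$
A_i=Q\cup\{x_1,\dots,x_i\},\qquad l_i=l(A_i),\qquad\theta_i=\frac{\Delta_{x_i}c(Q)}{l_{i-1}-l_i}.
$$

Apply Lemma 3.2 to $A_{i-1}$. The resulting set $Y$ lies in $A^*\setminus Q$, and the greedy rule gives $\theta_i\Delta_yf(A_{i-1})\le\Delta_yc(Q)$ for all $y\in Y$. Using one such $y$ together with (2), and then summing over $Y$ and using (1), we obtain

$$
\theta_i\le\frac{c(Q)}q\qquad\text{and}\qquad\sigma\,\theta_i\,l_{i-1}\le c(A^*)-c(Q).\tag{4}
$$

Define $\theta(t)=\theta_i$ for $l_i<t\le l_{i-1}$, and $\theta(t)=0$ for $t>l_0$. Since $c$ is submodular,

$$
c(A_g)\le c(Q)+\sum_{i=1}^g\Delta_{x_i}c(Q)=c(Q)+\int_0^N\theta(t)\,dt .
$$

Let $b=q(r-1)$. By the first bound in (4), the integral over $[0,b]$ is at most $(r-1)c(Q)$. If $N\le b$, this gives $c(A_g)\le r\,c(Q)\le r\,c(A^*)$.

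If $N>b$, then (3) implies $\sigma>0$ and $\ln(N/b)\le\sigma r$. By the second bound in (4),

$$
\int_b^N\theta(t)\,dt\le\frac{c(A^*)-c(Q)}{\sigma}\,\ln\frac Nb\le r\big(c(A^*)-c(Q)\big).
$$

Therefore $c(A_g)\le c(Q)+(r-1)c(Q)+r(c(A^*)-c(Q))=r\,c(A^*)$. □

**Corollary 1** *The ratio of Algorithm 1 is at most $1+N/q$. If $\alpha<1$ and $M=N/(q\Lambda)$, it is at most $1+\Lambda W(M)$, where $W(M)$ is the positive solution of $We^W=M$. In particular, for $M\ge e$ it is at most*

$$
1+\Lambda\Big(\ln M-\ln\ln M+\frac12\Big).
$$

**Proof** The first two values satisfy (3). For the last, put $L=\ln M\ge1$ and $w=L-\ln L+\frac12$. Since $\ln L\le L/e$, we have $we^w\ge\sqrt e\,(1-1/e)M>M$, so $W(M)<w$. □

**Remark 2** For every integer $N\ge2$ we have $(H(N)-1)e^{H(N)}>N$. This is checked directly for $N=2,3$, and for $N\geq4$ it follows from $H(N)>\max\{2,\ln N\}$. So $r=\Lambda H(N)$ satisfies (3) strictly with $q=1$, and Theorem 1 improves the integer-valued bound of Shi et al. (2023) for all $\xi$, $\alpha$ and $N\ge2$. The improvement is by an unbounded factor when $\Lambda\ge N^{1-o(1)}$.

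For fraction-valued $f$, their bound depends on the run and is at most $\Lambda(1+\ln(f(V)/\eta))$. Ours is $1+\Lambda W\big((1-\alpha)f(V)/(q\eta)\big)$. The run from the empty seed is their algorithm, so their run-dependent bound also holds for Algorithm 1.

The term $-\ln\ln N$ can also be obtained without enumeration, by measuring progress on a logarithmic scale.

---

**Algorithm 2** Logarithmic greedy algorithm for MIN-SCNSC

**Input:** Value oracles for $c$ and for an integer-valued $f$ with $N=f(V)\ge2$.
**Output:** A cover.

1. $A\leftarrow\emptyset$ and $b\leftarrow\frac18\ln N$.
2. **while** $f(A)<f(V)$ **do** add to $A$ an element $x$ minimizing $c(x)\big/\ln\frac{l(A)+b}{l(A+x)+b}$ among those with $\Delta_xf(A)>0$.
3. **return** $A$.

---

**Theorem 2** *If $\alpha<1$, then Algorithm 2 has ratio at most $\Lambda(\ln N-\ln\ln N+4.5)$ and uses $O(n^2)$ queries.*

**Proof** If $\sum_{y\in A^*}c(y)=0$, Lemma 3.2 shows that every selected element has cost zero. Otherwise, rescale $c$ so that this sum is $1$, and let $p=\sum_{y\in A^*}c(y)^2\le1$. By (1) with $Q=\emptyset$, we have $c(A^*)\ge1-\alpha$.

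Consider a step starting from a set $A$ with residual $l$, and suppose that the minimum in line 2 is $\theta>0$. For each $y$ in the set $Y$ of Lemma 3.2, the selection rule gives

$$
1\le\Delta_yf(A)\le(l+b)\big(1-e^{-c(y)/\theta}\big).
$$

We claim that

$$
\theta\le\frac{l+b}{\xi l}-\frac p4\qquad\text{and}\qquad\theta\le(l+b)\sqrt{\frac p{\xi l}}.\tag{5}
$$

The first bound is clear if $\theta<1/2$. Otherwise $c(y)/\theta\le2$ for all $y\in A^*$. Since $1-e^{-t}\le t-t^2/4$ on $[0,2]$,

$$
\frac{\xi l}{l+b}\le\sum_{y\in A^*}\big(1-e^{-c(y)/\theta}\big)\le\frac1\theta\Big(1-\frac p{4\theta}\Big)\le\frac1{\theta+p/4}.
$$

The second bound follows from $\xi l\le\sum_{y\in Y}(\Delta_yf(A))^2\le(l+b)^2p/\theta^2$.

If the step lowers the residual to $l'$, the selected element costs $\int_{l'}^l\frac{\theta}{t+b}\,dt$. For $0<t\le l$, the bounds (5) give:

- $\theta\le\frac{t+b}{\xi t}-\frac p4$ if $t\ge b$;
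- $\theta\le2/\xi$ if $t<b\le l$;
- $\theta\le(t+b)\sqrt{p/(\xi t)}$ if $l<b$, because $(t+b)/\sqrt t$ decreases on $(0,b]$.

Summing over all steps and using subadditivity of $c$, the output costs at most

$$
\frac1\xi\ln\frac Nb-\frac p4\ln\frac{N+b}{2b}+\frac{2\ln2}\xi+2\sqrt{\frac{pb}\xi}.
$$

We have $\ln\frac{N+b}{2b}\ge\ln\frac{4N}{\ln N}\ge\frac12\ln N=4b$ and $2\sqrt{pb/\xi}-pb\le1/\xi$. Hence the cost is at most $\frac1\xi(\ln N-\ln\ln N+5\ln2+1)$. Dividing by $c(A^*)\ge1-\alpha$ proves the theorem. □

**Remark 3** The DR ratio enters these proofs only through Lemma 3.2. Let $\gamma\ge\xi$ be the submodularity ratio of Das and Kempe (2011), so that $\sum_{y\in S}\Delta_yf(A)\ge\gamma(f(A\cup S)-f(A))$ for all $A,S$. For integer-valued $f$, Lemma 3.2 holds with $\gamma$ in place of $\xi$, by taking $Y=\{y\in A^*:\Delta_yf(A)>0\}$. In that case both theorems hold with $\gamma$ in place of $\xi$ whenever $\gamma>0$, even if $\xi=0$.

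## 5 Lower bounds for integer-valued and fraction-valued potential functions

We now show that condition (3) cannot be substantially weakened by any algorithm. The proof hides a random optimal set, following Nemhauser and Wolsey (1978) and Svitkina and Fleischer (2011). Harshaw et al. (2019) used this method for weakly submodular maximization, and our cost function is of the type used by Iyer et al. (2013). The additional task here is to build a potential that has DR ratio at least $\xi$ and almost the smallest possible range.

**Theorem 3** *Let $\xi\in(0,1]$, $\alpha\in[0,1]$ and $r\ge2$, and let $q\ge1$ and $n\ge2qr$ be integers. Consider instances on $n$ elements with DR ratio at least $\xi$ and total curvature at most $\alpha$, of any one of the following types:*

1. *$f$ is fraction-valued and $f(V)/\eta\le11\lceil\xi qr\rceil e^{\sigma r}$;*
2. *$\xi<1$, $f$ is integer-valued, $f(V)\le\frac{46}{1-\xi}\,qr\,e^{\sigma r}$ and $\delta\le\frac{46}{1-\xi}\,e^{\sigma r}$;*
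3. *$\xi=1$, $f$ is integer-valued and $f(V)\le11q^2r^2e^{\sigma r}$.*

*There is a distribution over such instances on which every randomized algorithm making at most $m$ queries finds a cover of cost at most $r\,c(A^*)$ with probability at most*

$$
(m+1)\Big(\frac{10q^2r^3}{n}\Big)^{q+1}.
$$

We first give the construction. Put

$$
K=\lceil\xi qr\rceil,\qquad U=r\big(q+(1-\alpha)K\big),\qquad\beta=\frac K{K+\xi},\qquad E=e^{\xi U/K}\le e^{1+\sigma r}.
$$

Let $O\subseteq V$ have $K+q\le2qr$ elements. For $S\subseteq V$, let

$$
z(S)=\max\{|S\cap O|-q,\,0\},\qquad u(S)=|S|-z(S).
$$

Adding an element to $S$ increases exactly one of $u,z$ by one and leaves the other unchanged. We call this a *$u$-step* or a *$z$-step*. For a parameter $s\ge2$, define

$$
\psi(u)=\frac{(s+2)E\beta^u-2}{\xi},\qquad G(u,z)=(K-z)\psi(u)-\frac{sK}\xi .
$$

Write $G(S)=G(u(S),z(S))$ and $d_x(S)=G(S)-G(S+x)$ for $x\notin S$. Since $K(1-\beta)=\xi\beta$, at a set $S$ with coordinates $(u,z)$ we have

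$$
d_x(S)=\begin{cases}(1-\frac zK)(s+2)E\beta^{u+1}=(1-\frac zK)\big(\xi\psi(u+1)+2\big)&\text{for a }u\text{-step},\\[2pt] \psi(u)&\text{for a }z\text{-step}.\end{cases}\tag{6}
$$

The proof of Theorem 3 rests on two lemmas.

**Lemma 5.1**

(a) *$G(O)<0$. Also, $G(u,0)>0$ for $u\le U$, and $G(S)\le0$ whenever $u(S)\ge2U$.*

(b) *If $S\subseteq T$ and $G(T)>0$, then $G(S)\ge G(T)+s|T\setminus S|$.*

(c) *If $S\subseteq T$, $x\notin T$ and $G(T)>0$, then $d_x(T)\ge0$, and either $d_x(S)\ge d_x(T)$ or $d_x(S)\ge\xi d_x(T)+2$.*

**Proof** (a) We have $G(O)=-sK/\xi$ and

$$
G(u,0)=\frac{K(s+2)}\xi\,(E\beta^u-1).\tag{7}
$$

As $0<\xi/K\le1$, we have $e^{-\xi/K}<\beta\le e^{-\xi/(2K)}$. Thus $E\beta^u>1$ for $u\le U$. For $u\ge2U$ we get $E\beta^u\le1$, so $\psi(u)\le s/\xi$ and $G(u,z)\le0$ for all $0\le z\le K$.

(b) By removing the elements of $T\setminus S$ one at a time, it suffices to show that $G(S+x)>0$ implies $d_x(S)\ge s$. For a $u$-step, the hypothesis reads $(K-z)\psi(u+1)>sK/\xi$, and (6) gives $d_x(S)>s$. For a $z$-step it reads $(K-z-1)\psi(u)>sK/\xi$, so $d_x(S)=\psi(u)>s$.

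(c) The inequality $G(T)>0$ forces $\psi(u(T))>0$, so $d_x(T)\ge0$ by (6). Both cases of (6) are nonincreasing in $u$ and $z$. Hence $d_x(S)\ge d_x(T)$ if the two steps are of the same kind.

Otherwise $x\in O$ and $|S\cap O|<q\le|T\cap O|$, so $x$ gives a $u$-step at $S$ and a $z$-step at $T$. Then $z(S)=0$ and $u(T)\ge u(S)+1$. Consequently

$$
d_x(S)=\xi\psi(u(S)+1)+2\ge\xi d_x(T)+2.\qquad\square
$$

We turn $G$ into a potential by setting $f(S)=\chi(G(\emptyset))-\chi(G(S))$. Here $\chi(t)=0$ for $t\le0$, and for $t>0$:

- in type 1, $\chi(t)=\max\{t,1\}+\frac1\xi-1$, with $s=2$;
- in type 2, $\chi(t)=\lceil t\rceil$, with $s=\frac2{1-\xi}$.

**Lemma 5.2** *In both types, $f$ is normalized and monotone, its residual is $l(S)=\chi(G(S))$, and its DR ratio is at least $\xi$.*

**Proof** Clearly $f(\emptyset)=0$. The function $\chi$ is nondecreasing, so $f$ is monotone by Lemma 5.1(b). Parts (a) and (b) give $G(V)\le0$, which proves the formula for the residual.

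Let $S\subsetneq T$ and $x\notin T$. We must show that $\Delta_xf(S)\ge\xi\Delta_xf(T)$. If $G(T)\le0$, then $\Delta_xf(T)=0$. If $G(S+x)\le0$, then $\Delta_xf(S)=l(S)\ge l(T)\ge\Delta_xf(T)$.

Assume therefore that $G(T)>0$ and $G(S+x)>0$. Put $d=d_x(S)$ and $d'=d_x(T)$, so that $d\ge s$ and $d'\ge0$ by Lemma 5.1. For either choice of $\chi$,

$$
\Delta_xf(S)\ge d-1,\qquad\Delta_xf(T)\le d'+\frac1\xi .
$$

When $G(T+x)\le0$, the second inequality uses $G(T)\le d'$ and $\chi(t)\le t+1/\xi$ for $t>0$. The claim follows if $d\ge\xi d'+2$, so by Lemma 5.1(c) we may assume $d\ge d'$.

In type 2 we then have $d-\xi d'\ge(1-\xi)s=2$, and the claim follows again.

In type 1, Lemma 5.1(b) gives $G(S)\ge G(T)+2$, and hence

$$
\Delta_xf(S)=\min\{d,\,G(S)-1\}\ge\min\{d,\,G(T)+1\}.
$$

If $G(T+x)>0$, then $\Delta_xf(T)\le d'\le\min\{d,G(T)\}$. Otherwise $G(T)\le d'\le d$. With $a=\max\{G(T),1\}$, we then obtain

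$$
\xi\Delta_xf(T)=\xi a+1-\xi\le a\le\min\{d,\,G(T)+1\}.
$$

In both cases $\Delta_xf(S)\ge\xi\Delta_xf(T)$. □

**Proof of Theorem 3** **First**, we check the size of the potentials. In types 1 and 2, equations (6) and (7) give

$$
f(V)\le\frac{K(s+2)E}{\xi},\qquad\text{and in type 2 also}\qquad\delta\le(s+2)E+1.
$$

In type 1 we have $\eta\ge1/\xi$, so $f(V)/\eta\le4KE\le11Ke^{\sigma r}$.

In type 2 we have $s+2\le4/(1-\xi)$. If $\xi qr\ge1$, then $K\le2\xi qr$ and the stated bounds follow. If $\xi qr<1$, we carry out the whole construction with the larger value $1/(qr)\le1/2$ in place of $\xi$. Then $K=1$, $s\le4$ and $E\le e^2$, so $f(V)\le6e^2qr<46qr$ and $\delta\le6e^2+1<46$.

In type 3 we keep $K,U,u,z$ but use a different potential. For integers $u\ge0$, let $\varphi(u)=0$ if $u>U$, and otherwise

$$
\varphi(u)=\varphi(u+1)+\lfloor\varphi(u+1)/K\rfloor+1 .
$$

Put $f(S)=K\varphi(0)-(K-z(S))\varphi(u(S))$. A $u$-step gains $(K-z)(\varphi(u)-\varphi(u+1))$ and a $z$-step gains $\varphi(u)$. Both gains are nonnegative and nonincreasing in $u$ and $z$. The inequality $K(\varphi(u)-\varphi(u+1))\ge\varphi(u+1)$ handles steps of different kinds, as in Lemma 5.1(c). Hence $f$ is monotone and submodular. From $\varphi(u)+K\le(1+1/K)(\varphi(u+1)+K)$ and $2\le K\le\frac32qr$, we get

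$$
f(V)=K\varphi(0)\le K^2e^{(U+1)/K}\le\tfrac94e^{3/2}q^2r^2e^{\sigma r}\le11q^2r^2e^{\sigma r}.
$$

In all three types, $O$ is a cover, every set with $u(S)\ge2U$ is a cover, and no set with $z(S)=0$ and $|S|\le U$ is a cover.

**Next**, define the cost by

$$
c(S)=(1-\alpha)|S|+\alpha\min\{u(S),2U\}.
$$

The function $u$ is the rank function of a partition matroid, so $c$ is normalized, monotone and submodular. Singletons cost $1$ and every marginal cost is at least $1-\alpha$, so the curvature is at most $\alpha$. Moreover,

$$
c(A^*)\le c(O)=q+(1-\alpha)K=U/r .
$$

Call $S$ *revealing* if $|S\cap O|>q$ and $|S|<2U+K$. A set that is not revealing has $z(S)=0$ or $u(S)\ge2U$. If such a set is a cover, then $u(S)>U$, so its cost exceeds $U\geq r\,c(A^*)$. Thus every successful output is revealing.

Let $f_0,c_0$ be given by the formulas for $f,c$ with $(u(S),z(S))$ replaced by $(|S|,0)$. These functions do not depend on $O$, and they agree with $f,c$ on every set that is not revealing.

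**Finally**, choose $O$ uniformly among the sets of size $K+q$. We have $K+q\le2qr$ and $2U+K\le5qr^2$. A fixed set $S$ with $|S|<2U+K$ is therefore revealing with probability at most

$$
\binom{|S|}{q+1}\Big(\frac{K+q}n\Big)^{q+1}\le\Big(\frac{10q^2r^3}n\Big)^{q+1}.
$$

Fix the random bits of the algorithm and run it on $(f_0,c_0)$, allowing at most $m$ queries. Its queries and its output form a list of at most $m+1$ sets, independent of $O$. If none of them is revealing, then the run on $(f,c)$ is identical and does not succeed. A union bound, averaged over the random bits, proves the theorem. □

In the next statement an algorithm *attains* a ratio if it does so with probability at least $1/2$ on every instance of the class.

**Corollary 2** *Fix $\xi\in(0,1)$ in the integer-valued case, or $\xi\in(0,1]$ in the fraction-valued case, and consider the instances of range at most $N$.*

(a) *Let $\alpha\in[0,1]$, $r\ge2$ and $t=\frac Nr e^{-\xi(1-\alpha)r}$. The ratio $r$ can be attained with $O(n^{2t+3})$ queries. Once $t$ exceeds a constant depending only on $\xi$, attaining it requires, as $n\to\infty$, $\Omega(n^{(1-\xi)t/46})$ queries in the integer-valued case and $\Omega(n^{t/22})$ queries in the fraction-valued case.*

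(b) *Fix $\alpha<1$. For every constant $C$, a deterministic polynomial-time algorithm attains the ratio*

$$
\frac{\ln N-\ln\ln N-C}{\xi(1-\alpha)}
$$

*for all large $N$. No randomized algorithm with polynomially many queries does so if $C$ is replaced by a function $C(N)\to\infty$.*

**Proof** (a) The choice $q=\lceil2t\rceil$ satisfies (3). For the lower bounds, apply Theorem 3 with $q=\lfloor(1-\xi)t/46\rfloor$ in type 2 and $q=\lfloor t/22\rfloor$ in type 1. In type 1, large $t$ ensures $\xi qr\ge1$, so the range is at most $22qre^{\sigma r}\le N$. In both types, $\Omega(n^{q+1})$ queries are needed.

(b) Let $r$ be the displayed ratio. For constant $C$ we have $(r-1)e^{\sigma r}=(1+o(1))\Lambda e^{-C}N$, so any fixed integer $q>e^C$ satisfies (3) for large $N$. If $C(N)\to\infty$, replace $r$ by $\max\{r,2\}$. Then $re^{\sigma r}=o(N)$, so $t\to\infty$ and part (a) excludes every fixed exponent. □

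**Remark 4** The bound on $\delta$ in type 2 does not depend on $q$. So for $\xi<1$ and $\alpha<1$, polynomially many queries cannot attain the ratio $\Lambda\big(\ln\delta-\ln\frac{46}{1-\xi}\big)$ on instances with singleton values at most $\delta$, once this ratio is at least $2$. The saving of $\ln\ln N$ therefore has no analogue in terms of $\delta$.

## 6 Conclusions and future works

We have improved the harmonic guarantee for MIN-SCNSC and extended it to fully curved costs. For each fixed DR ratio below one, the exponent of the query complexity of ratio $r$ has order $\frac Nre^{-\xi(1-\alpha)r}$ whenever this quantity is large. The same holds for fraction-valued submodular potentials.

One case is not fully settled. For integer-valued submodular potentials and fixed $\alpha<1$, Theorems 1 and 3 place the best ratio for a fixed polynomial number of queries between $\frac{\ln N-2\ln\ln N-O(1)}{1-\alpha}$ and $\frac{\ln N-\ln\ln N+O(1)}{1-\alpha}$. We do not know the correct coefficient of $\ln\ln N$ there. The exact constant in the exponent of Corollary 2(a) is also open.
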